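\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Sharp Rollout Threshold for Model-free Control of Generic Discrete-time Systems with Gaussian Multiplicative Noise of Known Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many sampled transitions per time step a model-free controller needs in order to stabilize a linear system with scalar Gaussian multiplicative noise. The learner sees $N$ independent successors of the current state, and moments are taken over all randomness, including learning errors. The plants are controllable, have a noise matrix of rank at least two and of known norm, and are stabilizable in the $q$th moment by linear feedback. If $p\le qN/(N+1)$, one learner stabilizes the $p$th moment of all such plants of given dimensions, and every compact set of them has a learner with finite gain against unmeasured disturbances. For every larger $p$ there are two such plants, of a suitable dimension, that no learner stabilizes simultaneously. Thus mean-square stabilizability guarantees only the moment $2N/(N+1)$, and a finite $H_2$ cost and $H_\infty$ gain are guaranteed in all dimensions exactly when $q\ge 2+2/N$. If the norm of the noise matrix is also unknown, twice as many rollouts suffice. Finally, a seven-state example shows that no fixed $N$ gives mean-square stability for all mean-square stabilizable plants.
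\end{abstract}

\section{Introduction}
Mixed $H_2/H_\infty$ control seeks a stabilizing feedback that bounds the gain from a disturbance and minimizes the output energy under the worst disturbance. Limebeer et al. \cite{LAH} formulated it as a Nash game. Chen and Zhang \cite{CZ} and Zhang et al. \cite{ZHX} carried this formulation over to systems with multiplicative noise. There, stability, cost and gain are all defined through second moments, and the design requires the system matrices.

Reinforcement learning (RL) aims to remove that requirement. For quadratic control under multiplicative noise, Gravell et al. \cite{GES} analyzed policy gradient methods, and Coppens and Patrinos \cite{CP} computed from data a gain that is stabilizing with high probability. For the $H_2/H_\infty$ problem, Jiang et al. \cite{JWZS} proposed an online Q-learning algorithm. It replaces each conditional expectation by an average over several successors of the current state, which we call \emph{rollouts}. Their convergence analysis treats these averages as exact, and they leave open how far the amount of data can be reduced.

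These guarantees concern the learned gain. They do not bound the second moment of the loop formed by the plant and the learner. A long misleading run of noise has exponentially small probability, but the state may grow exponentially while it lasts. The closest result known to us is due to Du et al. \cite{DMZ}. They proved that Q-learning with observed random coefficients stabilizes the loop almost surely, and suggested that a modification might also give mean-square stability. Limits of feedback under multiplicative noise have been established for known statistics \cite{AKG,RS,DPRZ}, and adaptive stabilizability has been characterized for jump linear systems \cite{XG,ZG}. In information theory, Merhav \cite{Mer} studied universal strategies for exponential moments of a loss.

This paper finds the exact exchange rate between rollouts and moments for the system class of \cite{JWZS} with Gaussian noise. A plant is called regular if it is controllable and its noise matrix $A_2$ has rank at least two. The contributions are the following.
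\begin{itemize}
\item[1.] For regular plants that have a known $\|A_2\|$ and are stabilizable in the $q$th moment, $N\ge p/(q-p)$ rollouts per step suffice to stabilize the $p$th moment, where $0<p<q$. On a compact set of plants, the learner also has finite gain against unmeasured disturbances (Theorem \ref{thm:main}). Without disturbances, no compact set needs to be known (Theorem \ref{thm:univ}). If $\|A_2\|$ is unknown, $N\ge 2p/(q-p)$ suffices.
\item[2.] The threshold $p/(q-p)$ is sharp among bounds valid in all dimensions. Below it, two known candidate plants defeat every learner, including nonlinear and randomized ones (Theorem \ref{thm:conv}).
\item[3.] For every $N$, there are two regular mean-square stabilizable plants with seven states that no learner stabilizes simultaneously in mean square (Theorem \ref{thm:seven}). Hence the existence of an admissible control, as assumed in \cite{JWZS}, does not suffice for mean-square stability of the learning loop.
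\end{itemize}
The proofs borrow four known tools: the R\'enyi change-of-measure bound \cite{ACD}, the exponential-weights potential \cite{CBL}, Blackwell's device of meeting many objectives by meeting each weighted combination \cite{Bla}, and the Bhattacharyya two-point bound \cite{Kai}.

Section II states the problem. Section III constructs the learner, proves stability, and shows that the threshold is sharp. Section IV gives the seven-state example, and Section V concludes. Three lemmas are proved in the Appendix.

{\em Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $a\wedge b:=ab^T-ba^T$. $E[X;S]$ is the expectation of $X$ restricted to the event $S$, and $t_+:=\max(t,0)$. $\mathrm{KL}$ is relative entropy. $\Gamma$ is a finite constant that may change from line to line.

\section{Problem formulation and preliminary}
A \emph{plant} is a tuple $\theta=(A_1,B_1,C_1,A_2,C_2)$ with state $x_k\in\mathcal R^n$, input $u_k\in\mathcal R^{m_1}$ and disturbance $v_k\in\mathcal R^{m_2}$. At time $k$ it produces $N\ge1$ rollouts
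\begin{equation}\label{sys}
x_{k+1}^{(l)}=A_1x_k+B_1u_k+C_1v_k+(A_2x_k+C_2v_k)\,\omega_k^{(l)},\qquad l=1,\dots,N,
\end{equation}
where the $\omega_k^{(l)}$ are independent standard Gaussian scalars. The plant moves to $x_{k+1}:=x_{k+1}^{(1)}$, and we write $\omega_k:=\omega_k^{(1)}$. The initial state is deterministic, and the controlled output is $y_k=[x_k^T\ u_k^T]^T$. The number $N$ corresponds to $N_u$ in \cite{JWZS}. The case $N=1$ is learning from a single trajectory.

\begin{definition}
A \emph{learner with budget $N$} chooses $u_k$ as a Borel function of $x_0$, the earlier inputs and rollouts, and private random variables $(\xi_t,U_t)_{t\le k}$. The probing noises $\xi_t\in\mathcal R^{m_1}$ are standard Gaussian and the $U_t$ are uniform on $[0,1]$. They are independent of each other and of the plant noise.
\end{definition}

The disturbance $v_k$ may be any Borel function of the plant noise before time $k$ and of $(\xi_t,U_t)_{t\le k}$. The learner neither chooses nor measures it.

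\begin{definition}
Let $\Phi_K(w_0,\dots,w_{T-1}):=(A_1+B_1K+w_{T-1}A_2)\cdots(A_1+B_1K+w_0A_2)$. For $q>0$, a plant is \emph{$q$-stabilizable} if $E\|\Phi_K(\omega_0,\dots,\omega_{T-1})\|^q\to0$ as $T\to\infty$ for some gain $K$.
\end{definition}

This expectation is submultiplicative in $T$, so it tends to zero as soon as it is below $1$ for one $T$. Hence $q$-stabilizability is an open condition in $(\theta,q)$, and it persists when $q$ decreases. For $q=2$ it is mean-square stabilizability.

\begin{definition}
A plant is \emph{regular} if $(A_1,B_1)$ is controllable and $\operatorname{rank}A_2\ge2$.
\end{definition}

For $n\ge2$, the regular plants form an open set whose complement has measure zero.

\begin{problem}\label{prob}
Given $p>0$ and a set $\Theta$ of plants, find a learner with budget $N$ and a constant $\Gamma$ such that, for all $\theta\in\Theta$, all $x_0$ and all disturbances,
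\begin{equation}\label{goal}
\sum_{k=0}^\infty E\|y_k\|^p\le\Gamma\Big(\|x_0\|^p+\sum_{k=0}^\infty E\|v_k\|^p\Big).
\end{equation}
\end{problem}

For $p=2$, taking $v=0$ gives mean-square stability and a finite $H_2$ cost, and taking $x_0=0$ gives a finite $H_\infty$ gain. Problem \ref{prob} does not prescribe the attenuation level or ask for optimality. The positive results use the following hypothesis.

\begin{assumption}\label{ass}
$0<p<q$, and $\Theta$ is a compact set of regular $q$-stabilizable plants. With $\beta:=p/(q-p)$, either
\begin{itemize}
\item[(a)] $\|A_2\|$ is constant on $\Theta$ and $N\ge\beta$, or
\item[(b)] $N\ge2\beta$.
\end{itemize}
\end{assumption}

For a run of finite length $H$, write $[v]:=\sum_{k<H}E\|v_k\|^p$. A \emph{null sequence} is a sequence of runs of one policy, driven by the same random variables, with data $\theta^i\in\Theta$, $\|x_0^i\|=1$ and $[v^i]\to0$. If $\Theta$ is compact, then along a subsequence $\theta^i\to\theta$, $x_0^i\to x_0$ and $v^i\to0$ almost surely. We call the run with data $(\theta,x_0,0)$ the \emph{limit run}.

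\begin{lemma}\label{lem:basic}
1) Let $(A_1,B_1)$ be controllable and $k\ge n$. For almost every $(w_0,\dots,w_{k-1})$, the affine map $(u_0,\dots,u_{k-1})\mapsto x_k$ defined by $x_{t+1}=(A_1+w_tA_2)x_t+B_1u_t$ is onto.

2) Let $\Theta$ be compact, and let a policy of length $H$ satisfy $\|u_k\|\le\Gamma(\|x_k\|+\|\xi_k\|\|x_0\|)$. Then, uniformly on $\Theta$,
\begin{equation}\label{growth}
E\|x_H\|^p+\sum_{k<H}E\|y_k\|^p\le\Gamma(\|x_0\|^p+[v]).
\end{equation}
Moreover, $\|x_H\|^p$ is uniformly integrable along every null sequence.
\end{lemma}
\textbf{Proof}. See Appendix \ref{app:basic}. $\blacksquare$

We also use a scaling argument. Let $X\le\|x_H\|^p$ be a nonnegative function of such a run that is multiplied by $t^p$ when $(x_0,v)$ is multiplied by $t>0$. Suppose that $EX\le\varepsilon$ whenever $\|x_0\|=1$ and $[v]\le\delta$. Then, for all $x_0$ and $v$,
\begin{equation}\label{scale}
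EX\le\varepsilon\|x_0\|^p+\Gamma[v].
\end{equation}
Indeed, scaling covers the case $[v]<\delta\|x_0\|^p$, and \eqref{growth} covers the other case.

\section{Model-free RL with a rollout budget}
All but two parameters of $(A_1,B_1,A_2)$ can be identified in finite time. The remaining two act as the mean and variance of the noise. They are never known with certainty, and they determine the threshold.

\subsection{Likelihood Setup for Stochastic Systems}
Write $\theta'\sim\theta$ if
\[
A_1'=A_1+cA_2,\qquad B_1'=B_1,\qquad A_2'=sA_2
\]
for some real $c$ and $s\ne0$. On a compact set $\Theta$ of regular plants, $|c|$, $|s|$ and $1/|s|$ are bounded, so $\sim$ is a closed equivalence relation. Let $[\theta]$ be the class of $\theta$ in $\Theta$. Put $T_0:=(n+1)\binom{n+m_1+4}{3}$, and define the residual of a candidate $\theta'$ by
\begin{equation}\label{res}
R(\theta'):=\sum_{k<T_0}\big\|(x_{k+1}-A_1'x_k-B_1'u_k)\wedge A_2'x_k\big\|^2 .
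\end{equation}

\begin{lemma}\label{lem:id}
Let the true plant $\theta$ be regular, $x_0\neq0$, $v=0$ and $u_k=\|x_0\|\xi_k$. Then $R(\theta)=0$. Almost surely, every $\theta'$ with $A_2'\ne0$ and $R(\theta')=0$ satisfies $\theta'\sim\theta$.
\end{lemma}
\textbf{Proof}. See Appendix \ref{app:id}. $\blacksquare$

Now let Assumption \ref{ass} hold, and fix $\theta^\circ\in\Theta$ with matrices $A_1,B_1,A_2$. When $v=0$, each plant of $[\theta^\circ]$ obeys
\begin{equation}\label{pencil}
x_{k+1}^{(l)}=(A_1+w_k^{(l)}A_2)x_k+B_1u_k,\qquad w_k^{(l)}=c+s\,\omega_k^{(l)}.
\end{equation}
We index the law of $w$ by $\nu=(c/s^2,1/s^2)$. Its density is $g_\nu(w)=\exp(\nu_1w-\nu_2w^2/2-\psi(\nu))$, with $\psi$ continuous. Let $F$ be the compact set of values of $\nu$ on $[\theta^\circ]$. In case (a), $F$ lies on the line $\nu_2=1$.

Each point of $F$ has a gain and a horizon for which $E_\nu\|\Phi_K\|^q<e^{-3q/p}$ on a neighborhood of that point. Take a finite subcover and a common multiple $T$ of the horizons. By submultiplicativity, we obtain an open set $F'\supset F$ and a finite set $\mathcal K$ of gains such that every $\nu\in F'$ has a gain $K(\nu)\in\mathcal K$ with
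\begin{equation}\label{block}
\big(E_\nu M_{K(\nu)}^q\big)^{p/q}\le e^{-3},\qquad M_K(W):=\big\|\Phi_K(w_0^{(1)},\dots,w_{T-1}^{(1)})\big\|.
\end{equation}
Here $W=(w_t^{(l)})\in\mathcal R^{NT}$ collects the noises of a block of $T$ steps. Its density is $f_\nu(W):=\prod_{t,l}g_\nu(w_t^{(l)})$. The learner sees all $NT$ noises, while $M_K$ depends on only $T$ of them.

Let $G\subset F'$ be the set of corners of those cells of a fine square grid that meet $F$. In case (a), use a grid on the line $\nu_2=1$ instead. Each $\nu\in F$ is a convex combination $\sum_i a_i\nu^i$ of the corners of its cell. We take the grid so fine that $|\psi(\nu^i)-\psi(\nu)|\le1/(NT)$. Then
\begin{equation}\label{grid}
f_\nu\le e\prod_i f_{\nu^i}^{a_i}.
\end{equation}
For a probability vector $\pi$ on $G$ and $\eta>0$, define
\[
I_\eta(\pi,K):=\int M_K(W)^p\Big(\sum_{\nu\in G}\pi_\nu f_\nu(W)^\eta\Big)^{1/\eta}dW .
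\]
The next lemma is the only place where the size of $N$ is used in the construction.

\begin{lemma}\label{lem:key}
Under Assumption \ref{ass}, there is $\eta>0$ such that $\min_{K\in\mathcal K}I_\eta(\pi,K)<e^{-2}$ for every $\pi$.
\end{lemma}
\textbf{Proof}. Fix $\pi$. There are a Gaussian density $\bar g$ and a number $D$ with $\prod_\nu g_\nu^{\pi_\nu}=e^{-D}\bar g$. Taking logarithms and integrating against $\bar g$ gives $D=\sum_\nu\pi_\nu D_\nu$, where $D_\nu:=\mathrm{KL}(\bar g\,\|\,g_\nu)$. Put
\[
\varphi_\nu:=\frac1{1+\beta}\log\int\bar g^{1+\beta}g_\nu^{-\beta}\,dw\ \ge0 .
\]
Apply H\"older's inequality, with exponents $q/p$ and $1+\beta$, in the $T$ variables on which $M_K$ depends. Together with \eqref{block}, it gives for each $\nu\in G$
\begin{equation}\label{holder}
\int M_{K(\nu)}^p\prod_{\nu'\in G}f_{\nu'}^{\pi_{\nu'}}\,dW=e^{-NTD}E_{\bar g}M_{K(\nu)}^p\le e^{-3}\,e^{T(\varphi_\nu-ND)} .
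\end{equation}

We claim that $\varphi_\nu\le ND$ for some $\nu\in G$. Both $D_\nu$ and $\varphi_\nu$ are invariant under affine changes of $w$, so we may take $\bar g$ to be standard. Let $g_\nu$ then have mean $c_\nu$ and variance $1/(1+d_\nu)$. The precision of $\bar g$ is the $\pi$-average of the precisions, so $\sum_\nu\pi_\nu d_\nu=0$. Put $r_\nu:=1-\beta d_\nu$. Gaussian integration gives
\[
D_\nu=\frac{(1+d_\nu)c_\nu^2}{2}+h_1(d_\nu),\qquad
\frac{\varphi_\nu}{\beta}=\frac{(1+d_\nu)c_\nu^2}{2r_\nu}+h_2(d_\nu)\quad\text{if }r_\nu>0,
\]
where
\begin{align*}
h_1(d)&=\frac{d-\log(1+d)}2=\int_0^d\frac{t\,dt}{2(1+t)},\\
h_2(d)&=-\frac{\beta\log(1+d)+\log(1-\beta d)}{2\beta(1+\beta)}=\int_0^d\frac{t\,dt}{2(1+t)(1-\beta t)} .
\end{align*}

In case (a), every $d_\nu$ is zero, so $\varphi_\nu=\beta D_\nu$. A point with the smallest $D_\nu$ satisfies $\varphi_\nu\le\beta D\le ND$.

In case (b), we first show that $(1-\beta d)h_2(d)\le2h_1(d)$ for $-1<d<1/\beta$. For $d\ge0$ this follows from $1-\beta d\le1-\beta t$ on $[0,d]$. For $d=-z<0$,
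\[
(1+\beta z)h_2(-z)=\int_0^z\frac{t(1+\beta z)\,dt}{2(1-t)(1+\beta t)}\le\frac z2\int_0^z\frac{dt}{1-t}\le\int_0^z\frac{t\,dt}{1-t}=2h_1(-z).
\]
The first inequality uses $t(1+\beta z)\le z(1+\beta t)$. The second is Chebyshev's integral inequality for the increasing functions $t$ and $1/(1-t)$. Hence $r_\nu\varphi_\nu\le2\beta D_\nu$ whenever $r_\nu>0$. Since $\sum_{r_\nu>0}\pi_\nu r_\nu\ge\sum_\nu\pi_\nu r_\nu=1$, it follows that
\[
\min_\nu\varphi_\nu\le\sum_{r_\nu>0}\pi_\nu r_\nu\varphi_\nu\le2\beta D\le ND .
\]
This proves the claim, so the left side of \eqref{holder} is at most $e^{-3}$ for some $\nu$.

As $\eta\downarrow0$, the power mean in $I_\eta$ decreases to $\prod_\nu f_\nu^{\pi_\nu}$, and it is always at most $\sum_\nu f_\nu$. By dominated convergence, the sets $\{\pi:\min_KI_\eta(\pi,K)<e^{-2}\}$ are relatively open and cover the simplex. They increase as $\eta$ decreases. By compactness, one of them is the whole simplex. $\blacksquare$

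\subsection{Online Implementation of the Learner}
Algorithm \ref{alg:local} is a controller of length $H=n+JT$ for the class $[\theta^\circ]$. It reads the noises from the rollouts by
\begin{equation}\label{read}
\hat w_k^{(l)}:=\frac{(A_2x_k)^T(x_{k+1}^{(l)}-A_1x_k-B_1u_k)}{\|A_2x_k\|^2},
\end{equation}
with $\hat w_k^{(l)}:=0$ if $A_2x_k=0$. The matrices in \eqref{read} are those of $\theta^\circ$. The probing noise serves only to keep the denominator nonzero.

\begin{algorithm}
\caption{Local controller for $[\theta^\circ]$.}\label{alg:local}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,\mathcal K,G,\eta$ as above, number of blocks $J$, probing level $\sigma>0$.
\State \textbf{Initialization:} Apply $u_k=\sigma\|x_0\|\xi_k$ for $n$ steps. Set $\Lambda_0(\nu)=1$ for $\nu\in G$.
\For{$j=0$ to $J-1$}
\State Let $\pi_j$ be the probability vector on $G$ proportional to $\Lambda_j^\eta$.
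\State Draw $K_j\in\mathcal K$ with probability proportional to $(e^{-2}-I_\eta(\pi_j,K))_+$, by inverting the distribution function at the current $U_k$.
\State Apply $u_k=K_jx_k+\sigma\|x_0\|\xi_k$ for $T$ steps, and collect the readings \eqref{read} in $\hat W_j$.
\State Set $\Lambda_{j+1}(\nu)=\Lambda_j(\nu)f_\nu(\hat W_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma \ref{lem:key}, the probabilities in Step 5 are well defined and continuous in $\pi_j$.

\begin{lemma}\label{lem:local}
Let Assumption \ref{ass} hold, $\theta^\circ\in\Theta$ and $\varepsilon>0$. There are $J$, $\sigma$, $\Gamma$ and a relatively open set $O\subset\Theta$ containing $[\theta^\circ]$ such that Algorithm \ref{alg:local} satisfies
\[
E\|x_H\|^p\le\varepsilon\|x_0\|^p+\Gamma[v]
\]
for every plant in $O$, every $x_0$ and every disturbance.
\end{lemma}
\textbf{Proof}. See Appendix \ref{app:local}. $\blacksquare$

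Let $\Gamma_0$ be the constant in \eqref{growth} for the policy $u_k=\|x_0\|\xi_k$ of length $T_0$. Apply Lemma \ref{lem:local} with $\varepsilon=1/(4\Gamma_0)$ at each $\theta^\circ\in\Theta$. Since $\sim$ is closed and $\Theta\setminus O$ is compact, $\theta^\circ$ has a compact neighborhood $V$ in $\Theta$ such that $[\theta']\subset O$ for all $\theta'\in V$. Finitely many such sets $V_1,\dots,V_m$ cover $\Theta$. Let $O_1,\dots,O_m$ be the corresponding open sets. Algorithm \ref{alg:full} chooses among the $m$ local controllers.

\begin{algorithm}
\caption{Learner for $\Theta$.}\label{alg:full}
\begin{algorithmic}[1]
\Loop
\State Discard all stored data and treat the current state as $x_0$.
\State \textbf{Probing:} Apply $u_k=\|x_0\|\xi_k$ for $T_0$ steps.
\State \textbf{Selection:} Let $\iota$ be the smallest index that minimizes $\min_{\theta'\in V_\iota}R(\theta')$.
\State \textbf{Control:} Run local controller $\iota$, with the current state as its initial state.
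\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Stability Proof and Disturbance Attenuation}
\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, Algorithm \ref{alg:full} solves Problem \ref{prob}. Moreover, there is $\rho<1$ such that $E\|y_k\|^p\le\Gamma\rho^k\|x_0\|^p$ on $\Theta$ when $v=0$.
\end{theorem}
\textbf{Proof}. We first bound the effect of a wrong selection. Let $X$ equal $\|x_{T_0}\|^p$ if the true plant is outside $O_\iota$, and $0$ otherwise. Consider a null sequence for the probing phase, and pass to a subsequence with limit plant $\theta$.

By Lemma \ref{lem:id}, almost surely in the limit run, $\min_{V_j}R=0$ for some $j$, and $\min_{V_j}R>0$ whenever $V_j\cap[\theta]=\emptyset$. These minima are continuous in the data, and the data converge almost surely. Hence, almost surely, $V_\iota$ meets $[\theta]$ in all sufficiently late runs. Then $\theta\in O_\iota$. As the finitely many sets $O_j$ are open, $\theta^i\in O_\iota$ for large $i$. So $X\to0$ almost surely, and $EX\to0$ by uniform integrability.

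Every null sequence has such a subsequence. Therefore, for each $\varepsilon'>0$ there is $\delta>0$ such that $EX\le\varepsilon'$ on $\Theta$ whenever $\|x_0\|=1$ and $[v]\le\delta$. The selection is invariant under scaling, so \eqref{scale} gives $EX\le\varepsilon'\|x_0\|^p+\Gamma[v]$.

Let $0=t_0<t_1<\cdots$ be the starting times of the cycles. They are stopping times, and their increments are bounded by a constant $\bar H$. Let $\Gamma_1$ be a constant for which \eqref{growth} holds for all $m$ local controllers, and take $\varepsilon'=1/(4\Gamma_1)$. Condition on the probing phase. Use Lemma \ref{lem:local} if the plant is in $O_\iota$, and \eqref{growth} otherwise. This gives
\[
E\|x_{t_1}\|^p\le\frac{E\|x_{T_0}\|^p}{4\Gamma_0}+\Gamma_1EX+\Gamma E\sum_{k<t_1}\|v_k\|^p
\le\frac12\|x_0\|^p+\Gamma E\sum_{k<t_1}\|v_k\|^p .
\]
Conditionally on the past, each later cycle is a fresh run with an admissible disturbance. Put $a_j:=E\|x_{t_j}\|^p$ and $b_j:=E\sum_{t_j\le k<t_{j+1}}\|v_k\|^p$. Then
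\[
a_{j+1}\le\tfrac12a_j+\Gamma b_j,\qquad E\sum_{t_j\le k<t_{j+1}}\|y_k\|^p\le\Gamma(a_j+b_j),
\]
where the second bound is \eqref{growth} applied to both phases. Summing over $j$ proves \eqref{goal}. If $v=0$, then $a_j\le2^{-j}\|x_0\|^p$. Time $k$ lies in a cycle with $j\ge\lfloor k/\bar H\rfloor$, which gives the exponential bound. $\blacksquare$

Without disturbances, the set $\Theta$ need not be known.

\begin{theorem}\label{thm:univ}
Fix the dimensions and $0<p<q$, and let $v=0$. If $N\ge2p/(q-p)$, one learner with budget $N$ satisfies $\sum_kE\|y_k\|^p\le\Gamma_\theta\|x_0\|^p$, with $\Gamma_\theta<\infty$, for every regular $q$-stabilizable plant $\theta$. If $N\ge p/(q-p)$, one learner does so for all such plants with a prescribed value of $\|A_2\|$.
\end{theorem}
\textbf{Proof}. In either case the plants form a relatively open subset of a closed set. Hence they form an increasing union of compact sets $\Theta_i$, each satisfying Assumption \ref{ass}. Theorem \ref{thm:main} gives learners with $E\|y_k\|^p\le c_i\rho_i^k\|x_0\|^p$ on $\Theta_i$. Put $S_i:=c_i/(1-\rho_i)\ge1$. Run these learners in succession, the $i$th for $H_i$ steps, where $c_i\rho_i^{H_i}\le1/(2S_{i+1})$.

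Let $a_i$ be the $p$th moment of the state when epoch $i$ begins. If $\theta\in\Theta_i$, this epoch costs at most $S_ia_i$, and $S_{i+1}a_{i+1}\le a_i/2\le S_ia_i/2$. Only finitely many epochs have $\theta\notin\Theta_i$. By \eqref{growth}, applied to $\{\theta\}$, their costs and terminal moments are bounded by a multiple of $\|x_0\|^p$. $\blacksquare$

\subsection{Sharpness of the Threshold}
\begin{lemma}\label{lem:two}
Let $\theta_0$ be a plant with $C_2=0$. Obtain $\theta_\pm$ from it by replacing $A_1$ with $A_1\pm cA_2$. For every learner with budget $N$, every $x_0$ and every deterministic $v$,
\[
\max_\pm E_{\theta_\pm}\|x_k\|^p\ge e^{-Nkc^2/2}E_{\theta_0}\|x_k\|^p .
\]
\end{lemma}
\textbf{Proof}. For all three plants, $x_k$ is the same function of the private variables and of $Nk$ independent Gaussian variables $w_t^{(l)}$ of unit variance. Only their common mean differs, being $\pm c$ or $0$. The joint densities satisfy $\frac12(f_++f_-)\ge\sqrt{f_+f_-}=e^{-Nkc^2/2}f_0$. $\blacksquare$

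To match H\"older's inequality in Lemma \ref{lem:key}, we need a plant whose controller gains almost nothing by hedging between two hypotheses. We achieve this by routing the state through two long delay lines.

\begin{theorem}\label{thm:conv}
Let $q>0$, $N\ge1$ and $p>qN/(N+1)$. There are two regular $q$-stabilizable plants $\theta_\pm$, differing only in $A_1$, such that every learner with budget $N$ satisfies
\[
\limsup_{k\to\infty}\frac1k\log\max_\pm E_{\theta_\pm}\|x_k\|^p>0 .
\]
This holds for a fixed $x_0\ne0$ with $v=0$. It also holds for $x_0=0$ with $v$ a unit impulse.
\end{theorem}
\textbf{Proof}. The hypothesis says that $N(q-p)<p$. So there is a number $b$ with
\[
\frac p{2N}-\frac{p-1}2<b<\frac pN-\frac{q-1}2 .
\]
For $\kappa>0$ put $a:=e^{b\kappa^2}$, $c:=p\kappa/N$ and $\mu:=a^pE[(1+\kappa\omega)^p;|\omega|<1/\kappa]$. Expand on the event $|\omega|\le\kappa^{-1/4}$, whose complement contributes $o(\kappa^2)$. As $\kappa\to0$,
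\begin{align}
a^qE|1-\kappa(\omega+c)|^q&=1+q\kappa^2\Big(b-\frac pN+\frac{q-1}2\Big)+o(\kappa^2),\label{e1}\\
\mu e^{-Nc^2/2}&=1+p\kappa^2\Big(b+\frac{p-1}2-\frac p{2N}\Big)+o(\kappa^2).\label{e2}
\end{align}
Fix $\kappa$ so small that \eqref{e1} is below $1$, \eqref{e2} is above $1$, and $\kappa c<1$. Then fix $L\ge2$ with
\begin{equation}\label{L}
2^{-p-1}\mu^{L-1}e^{-NLc^2/2}>1 .
\end{equation}

The state has coordinates $X_1^\pm,\dots,X_L^\pm$. Write $z:=X_L^++X_L^-$. One step of the dynamics is the simultaneous update
\[
X_1^+\leftarrow u,\qquad X_1^-\leftarrow z-u,\qquad X_{i+1}^\pm\leftarrow a(1\pm\kappa w)X_i^\pm\quad(1\le i<L).
\]
A scalar disturbance is added to $X_L^+$, and $C_2=0$. The plants $\theta_+$, $\theta_-$ and $\theta_0$ correspond to $w=\omega+c$, $w=\omega-c$ and $w=\omega$.

\emph{Stabilizability.} For $\theta_+$ take $u=0$. Each nonzero entry of the transition matrix is a product of independent factors. At most $L-1$ of them are of the form $a(1+\kappa w)$. The others are of the form $a(1-\kappa w)$, and their number tends to infinity. By \eqref{e1}, the $q$th moment tends to zero. By symmetry, $u=z$ works for $\theta_-$.

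\emph{Regularity.} The noise matrix has rank $2L-2\ge2$. The mean multipliers of the two lines are distinct positive numbers $\alpha_+$ and $\alpha_-$. Suppose that a left eigenvector $(Y_i^\pm)$ of $A_1$, with eigenvalue $\lambda$, annihilates $B_1$. Then
\[
Y_1^+=Y_1^-,\qquad \alpha_\pm Y_{i+1}^\pm=\lambda Y_i^\pm,\qquad Y_1^-=\lambda Y_L^\pm .
\]
If $Y_1^-=0$, the vector is zero. Otherwise $\lambda^L=\alpha_+^{L-1}=\alpha_-^{L-1}$, which is impossible. The Hautus test gives controllability.

\emph{Growth under $\theta_0$.} With $v=0$, we have $z_{k+L}=u_kP_++(z_k-u_k)P_-$, where $P_\pm:=\prod_{j=k+1}^{k+L-1}a(1\pm\kappa\omega_j)$. The pair $(P_+,P_-)$ is independent of $(u_k,z_k)$. For fixed $u$ and $z$, the variables $uP_++(z-u)P_-$ and $uP_-+(z-u)P_+$ have the same law, and their sum is $z(P_++P_-)$. Hence
\[
2E|uP_++(z-u)P_-|^p\ge2^{-p}|z|^pE|P_++P_-|^p\ge2^{-p}|z|^p\mu^{L-1}.
\]
The last step restricts to the event that all $|\omega_j|<1/\kappa$, on which $P_++P_-\ge P_+>0$. Thus
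\[
E_{\theta_0}|z_{k+L}|^p\ge2^{-p-1}\mu^{L-1}E_{\theta_0}|z_k|^p .
\]
Choose $x_0$ with $z_0=1$. Since $|z_k|\le\sqrt2\|x_k\|$, Lemma \ref{lem:two} and \eqref{L} give exponential growth along the times $jL$. If $x_0=0$ and $v$ is a unit impulse at time $0$, then $z_1=1$, and the same argument applies along the times $jL+1$. $\blacksquare$

\begin{corollary}\label{cor}
Let $p,q>0$ and $N\ge1$. Problem \ref{prob} is solvable in all dimensions, for every compact set of regular $q$-stabilizable plants with a common $\|A_2\|$, if and only if
\[
p\le\frac{qN}{N+1}.
\]
For $q=2$ this reads $p\le2N/(N+1)$, and for $p=2$ it reads $q\ge2+2/N$. Without the condition on $\|A_2\|$, the inequality $p\le qN/(N+2)$ is sufficient and $p\le qN/(N+1)$ is necessary.
\end{corollary}
\textbf{Proof}. Combine Theorems \ref{thm:main} and \ref{thm:conv}. $\blacksquare$

\begin{remark}
Lemma \ref{lem:two} remains valid if the learner observes the $w_t^{(l)}$ directly and chooses the state and input of each extra rollout. A fixed number $n_0$ of offline transitions changes its bound only by the factor $e^{-n_0c^2/2}$. So none of these improves the threshold. In particular, the case $p=q=2$, $N=1$ shows that no plant-independent modification of the scheme in \cite{DMZ} stabilizes every mean-square stabilizable plant in mean square.
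\end{remark}

\section{A seven-state example for $H_2/H_\infty$ learning}
By openness and compactness, a compact set of regular mean-square stabilizable plants is $q$-stabilizable for some $q>2$. Theorem \ref{thm:main} then gives a finite $H_2$ cost and $H_\infty$ gain with any $N\ge4/(q-2)$. This section shows that the budget cannot be bounded in terms of the dimension alone.

\begin{theorem}\label{thm:seven}
For every $N$, there are two regular mean-square stabilizable plants $\theta_\pm$ with seven states and one input, differing only in $A_1$, with the following property. For every learner with budget $N$, every $x_0\ne0$ and $v=0$, $\max_\pm E_{\theta_\pm}\|x_k\|^2$ grows at least exponentially.
\end{theorem}
\textbf{Proof}. For small $h>0$, put $a:=\sqrt{1-2h}$, $b:=\sqrt{3h}$ and $\ell_\pm:=(1\pm w)/\sqrt2$, where $w=\omega+c$. The state $(z,X_1^\pm,X_2^\pm,X_3^\pm)$ evolves by
\begin{gather*}
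z\leftarrow\ell_+X_3^++\ell_-X_3^-,\qquad X_1^+\leftarrow u,\qquad X_1^-\leftarrow z-u,\\
X_i^\pm\leftarrow a\ell_\pm X_i^\pm+b\ell_\mp X_{i-1}^\pm\qquad(i=2,3).
\end{gather*}
Take $C_2=0$. The plants $\theta_\pm$ and $\theta_0$ have $c=\pm h$ and $c=0$. For real $r$ and $s$, direct expansion gives
\begin{equation}\label{orth}
E(\ell_+r+\ell_-s)^2=m_+r^2+m_-s^2-\tfrac12c^2(r+s)^2,\qquad m_\pm:=1\pm c+c^2 .
\end{equation}

\emph{Stabilizability.} For $c=h$ take $u=z/10$. By \eqref{orth}, the seven second moments are bounded by the solution of a linear recursion with nonnegative coefficients. This recursion is stable if $a^2m_\pm<1$ and its loop gain through $z$ satisfies
\[
\frac1{100}\,\frac{b^4m_-^2m_+}{(1-a^2m_+)^2}+\frac{81}{100}\,\frac{b^4m_+^2m_-}{(1-a^2m_-)^2}<1 .
\]
Here $1-a^2m_+=h+O(h^2)$ and $1-a^2m_-=3h+O(h^2)$. So the loop gain tends to $9/10$ as $h\to0$. By symmetry, $u=9z/10$ works for $c=-h$.

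\emph{Regularity.} The rows of $A_2$ for $X_2^+$ and $X_2^-$ are independent. Put $\alpha_\pm:=(1\pm c)/\sqrt2$ with $|c|=h$. A left eigenvector $(Y_0,Y_i^\pm)$ of $A_1$ that annihilates $B_1$ satisfies
\[
Y_1^\pm=\lambda Y_0,\quad b\alpha_\mp Y_2^\pm=\lambda Y_1^\pm,\quad b\alpha_\mp Y_3^\pm=(\lambda-a\alpha_\pm)Y_2^\pm,\quad \alpha_\pm Y_0=(\lambda-a\alpha_\pm)Y_3^\pm .
\]
Hence $Y_0\ne0$, and $\lambda^2(\lambda-a\alpha_\pm)^2=b^2\alpha_\mp^2\alpha_\pm$ for both signs. Dividing these two equations gives $\lambda=a(\alpha_++\alpha_-\pm\sqrt{\alpha_+\alpha_-})$. For these two values the left sides have order $1$ or $h^2$, whereas the right sides have order $h$. This is impossible for small $h$.

\emph{Growth under $\theta_0$.} For an arbitrary learner, let $Z:=Ez^2$ and $S_i:=E[(X_i^+)^2+(X_i^-)^2]$. Let a prime denote the next time step. By \eqref{orth} with $c=0$,
\[
Z'=S_3,\qquad S_1'\ge Z/2,\qquad S_2'=a^2S_2+b^2S_1,\qquad S_3'=a^2S_3+b^2S_2 .
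\]
The coefficient matrix is nonnegative and irreducible. Its Perron root $\rho$ solves $\rho(\rho-a^2)=b^2/\sqrt2$, so
\[
\rho=1+(3/\sqrt2-2)h+O(h^2).
\]
Multiplying by a positive left eigenvector gives $E_{\theta_0}\|x_k\|^2\ge\Gamma^{-1}\rho^k\|x_0\|^2$. Since $3/\sqrt2>2$, we have $\rho e^{-Nh^2/2}>1$ for small $h$. Lemma \ref{lem:two} completes the proof. $\blacksquare$

\section{Conclusion}
For regular plants with Gaussian multiplicative noise of known intensity, learning with $N$ rollouts per step multiplies the stabilizable moment by exactly $N/(N+1)$ in the worst case over plants and dimensions. On compact sets of plants, the same threshold governs finite gain against unmeasured disturbances. A single trajectory therefore halves the moment: second moments become first moments, and a mean-square guarantee requires fourth moments.

When the intensity is unknown, a factor of two in $N$ remains between our bounds. The constants come from compactness, and we do not claim an efficient algorithm, a prescribed attenuation level, or convergence to the Nash gains. These questions remain open here, as do non-Gaussian noise and nonregular plants.

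\section{Appendix}
\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
1) The entries of the linear part of the map are polynomials in $w$. At $w=0$ this matrix contains the controllability matrix. So some $n\times n$ minor is a nonzero polynomial, and it vanishes only on a null set.

2) There is $\Gamma\ge1$ such that, on $\Theta$,
\[
\|x_{k+1}\|\le\Gamma(1+|\omega_k|)\big(\|x_k\|+\|\xi_k\|\|x_0\|+\|v_k\|\big).
\]
Put $Y_t:=\prod_{s=t}^{H-1}\Gamma(1+|\omega_s|)$. Iterating gives, for $k\le H$,
\[
\|x_k\|\le\|x_0\|\sum_{t<H}Y_t(1+\|\xi_t\|)+\sum_{t<H}Y_t\|v_t\| .
\]
Each $Y_t$ has all moments and is independent of $v_t$. This proves \eqref{growth}. Along a null sequence, the first term is a fixed variable with finite $p$th moment, and the $p$th moment of the second tends to zero. This gives uniform integrability. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:id}}\label{app:id}
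The $k$th matrix in \eqref{res} is the value at $(x_k,u_k,\omega_k)$ of
\begin{equation}\label{poly}
\big((A_1-A_1')x+(B_1-B_1')u+\omega A_2x\big)\wedge A_2'x .
\end{equation}
It vanishes if $\theta'=\theta$. Its entries lie in the space $\mathcal P$ of polynomials of degree at most three in $(x,u,\omega)$, whose dimension is $T_0/(n+1)$.

Split the probing phase into groups of $n+1$ steps. By Lemma \ref{lem:basic}, the last point $(x_k,u_k,\omega_k)$ of each group has a density conditionally on the earlier groups. Consider the subspace of $\mathcal P$ that vanishes at the last points of the groups completed so far. A nonzero polynomial has a null zero set. Hence, while this subspace is nonzero, each new group almost surely lowers its dimension. After $T_0$ steps it is almost surely zero. On this event, simultaneously for all $\theta'$, $R(\theta')=0$ forces \eqref{poly} to vanish identically.

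We use a classical fact on locally linearly dependent operators (see \cite{BS}): if $\operatorname{rank}A_2\ge2$ and $Mx\wedge A_2x=0$ for all $x$, then $M$ is a multiple of $A_2$. To see this, write $Mx=s(x)A_2x$ for $x\notin\ker A_2$. If $A_2x$ and $A_2x'$ are independent, evaluating at $x+x'$ gives $s(x)=s(x')$. If they are dependent, compare both with a third vector whose image is independent of theirs. So $s$ is constant off $\ker A_2$, and the fact follows by continuity.

The coefficient of $\omega$ in \eqref{poly} now gives $A_2'=sA_2$, and $s\ne0$ because $A_2'\neq0$. Setting $u=0$ gives $A_1'=A_1+cA_2$. Finally, $(B_1-B_1')u\wedge A_2x=0$ for all $x$ and $u$. Since $\operatorname{rank}A_2\ge2$, it follows that $B_1'=B_1$. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
(1) \emph{Exact readings.} Let the plant lie in $[\theta^\circ]$, with parameter $\nu\in F$, and let $v=0$ and $\|x_0\|=1$. Consider first an ideal run, in which the true noises $W_j$ of \eqref{pencil} replace the readings. Its gains depend only on the variables $w$ and $U$.

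Put $Z_j:=(\sum_{\nu'\in G}\Lambda_j(\nu')^\eta)^{1/\eta}$. Then $Z_0=|G|^{1/\eta}$ and
\[
Z_{j+1}=Z_j\Big(\sum_{\nu'\in G}\pi_{j,\nu'}f_{\nu'}(W_j)^\eta\Big)^{1/\eta}.
\]
By \eqref{grid}, $\prod_{j<J}f_\nu(W_j)\le e^J\prod_i\Lambda_J(\nu^i)^{a_i}\le e^JZ_J$. Let $\chi_K(\pi)$ be the probability of drawing $K$ in Step 5. Averaging over the variables $U$ gives
\[
E_\nu\prod_{j<J}M_{K_j}(W_j)^p\le e^JZ_0\int\prod_{j<J}\Big[\sum_K\chi_K(\pi_j)M_K(W_j)^p\,\frac{Z_{j+1}}{Z_j}\Big]\,dW_{J-1}\cdots dW_0 .
\]
The vector $\pi_j$ depends only on $W_0,\dots,W_{j-1}$. Integrate from the last block to the first. Each integration yields $\sum_K\chi_K(\pi_j)I_\eta(\pi_j,K)\le e^{-2}$. Hence the left side is at most $|G|^{1/\eta}e^{-J}$.

The state $x_H$ is the free response plus $\sigma$ times a response to the probing noise. The first $n$ plant noises are independent of the blocks. Therefore
\[
E\|x_H\|^p\le\Gamma|G|^{1/\eta}e^{-J}+\Gamma_J\sigma^p,
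\]
where $\Gamma$ does not depend on $J$, and neither constant depends on $\sigma$, $\nu$ or $x_0$. Choose $J$, and then $\sigma$, so that the right side is at most $\varepsilon/2$.

Conditionally on all $w$ and $U$, the inputs of the ideal run are an invertible triangular affine function of the $\xi_k$, so they have a density. By Lemma \ref{lem:basic}, $x_k$ has a density for $k\ge n$, and thus $A_2x_k\ne0$ almost surely. By induction on $k$, the readings \eqref{read} are exact, and the actual run equals the ideal run.

(2) \emph{Perturbations.} We claim that there is $\delta>0$ such that $E\|x_H\|^p\le\varepsilon$ whenever $\theta\in\Theta$, $\operatorname{dist}(\theta,[\theta^\circ])<\delta$, $\|x_0\|=1$ and $[v]\le\delta$. Otherwise there is a null sequence with $E\|x_H\|^p>\varepsilon$ that has, along a subsequence, a limit run of the type in (1).

Almost surely, the limit run has $A_2x_k\ne0$ for $k\ge n$, and no $U_k$ used in Step 5 equals a cumulative sum of the probabilities $\chi_K(\pi_j)$. On this event, induction over time shows that the states, rollouts, readings and vectors $\pi_j$ converge to those of the limit run, and that the drawn gains eventually agree. By uniform integrability, $E\|x_H\|^p$ converges to a number at most $\varepsilon/2$. This contradiction proves the claim.

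Take $O:=\{\theta\in\Theta:\operatorname{dist}(\theta,[\theta^\circ])<\delta\}$. The readings are invariant under scaling of $(x_0,v)$, so \eqref{scale} gives the lemma. $\blacksquare$

\end{document}
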